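# Finite VC Dimension Implies Nearly Linear Conditional Information Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every class of VC dimension $d$ has a learner that fits any realizable sample of size $n$ exactly and has conditional mutual information $O(d\,(\log^*(n/d))^2)$. This replaces the factor $\log n$ in the bound of Steinke and Zakynthinou by a squared iterated logarithm, and proves their conjectured bound $O(d)$ on realizable data up to that factor. The main tool is stability, in Hellinger distance, under the deletion of one example. For classes of Littlestone dimension $L$ we remove the dependence on the sample size, obtaining $O(d\,(\log^*L)^2)$.

## I. Introduction

A learner that remembers little about its training set cannot overfit it. One measure of what an algorithm $\mathcal A$ remembers about a sample $S$ is

$$I(S;\mathcal A(S)).$$

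Pradeep, Nachum and Gastpar [1] showed that this quantity can be kept at roughly $2^L$ for classes of Littlestone dimension $L$. Beyond such classes it cannot explain learning, since it is unbounded already for thresholds [2], [3].

Steinke and Zakynthinou [4] therefore proposed a conditional version. The sample is formed by choosing one example from each of $n$ given pairs, and one measures how much the output reveals about these choices. For this *conditional mutual information* (CMI), they proved that every class of VC dimension $d$ has a consistent learner with CMI $O(d\log n)$.

They conjectured that in the realizable case CMI $O(d)$ is compatible with empirical error $O(d/n)$ [4], [5]. The information needed for learning at the optimal rate would then be the VC dimension itself. Hanneke and Wang [6] recently proved such a bound for the information carried by the *losses* of the output. They left open the question for the output hypothesis.

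We prove the following bounds for the output hypothesis, on realizable data.

1. Every class of VC dimension $d$ has a consistent learner with CMI $O(d\,(\log^*(n/d))^2)$ (Theorem 2).
2. For each fixed $k$, CMI $O(d)$ is attained with an empirical error that exceeds $d/n$ only by a squared $k$-fold logarithm of $n/d$ (Theorem 1).
3. If the Littlestone dimension $L$ is finite, a single consistent learner has CMI $O(d\,(\log^*L)^2)$ at every sample size (Theorem 3).

Consistent learners need CMI $\Omega(d)$, so the first and third bounds are optimal up to the iterated logarithms. We do not know how to remove these factors, and the exact conjecture remains open.

As in [1], the information bound comes from stability, although a different kind is needed. We ask that deleting one example change the output distribution only slightly, on average over the examples. The central step is a stable way to choose one hypothesis that is accurate on two sets of very different sizes. On each set, its number of errors is $d$ times a squared logarithm of *that set's own size*. Each repetition of this step therefore takes a logarithm of the number of remaining errors, at an information cost of $O(d)$.

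Section II reviews earlier work and Section III gives the definitions. Section IV presents the algorithm and the main theorems, which Section V proves. Section VI treats Littlestone classes.

## II. Related Work

Mutual information entered generalization theory through [7], [8]. Haghifam, Dziugaite, Moran and Roy [9] showed that a stable compression scheme of size $k$ gives CMI $O(k)$. They also showed that proper learners cannot in general avoid the factor $\log n$. Stable schemes of size $O(d)$ need not exist [10]. Ordinary schemes of size $O(d^2\log^2d)$ do exist [11], but the CMI bound that they imply still contains $\log n$ [4].

Several of our ingredients are borrowed.

- Choosing representatives by a well-ordering is from [4].
- Our selection rule is an exponential mechanism [12] with two levels, as in the nested logit model [13].
- Retraining on earlier errors goes back to boosting [14].
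- Our stability notion is a Hellinger analogue of average sensitivity [15]. Lemma 2 is a form of an inequality of Jayram [16].
- Lemma 4 combines the good sets of Malliaris and Shelah [17] with an idea close to the irreducible classes of Ghazi, Golowich, Kumar and Manurangsi [18].

## III. Preliminaries

Information is measured in nats. Let $\operatorname{Log}x=\max\{1,\ln x\}$, and let $\operatorname{Log}^{(k)}$ be its $k$-fold iterate. We write $\log^*x$ for the least $k\ge1$ with $\operatorname{Log}^{(k)}x=1$.

### A. Conditional Information Complexity of Learning

Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$. A sample is a sequence $S=(z_1,\dots,z_n)$ of examples from $\mathcal X\times\{0,1\}$. It is *realizable* if some member of $\mathcal H$ makes no error on it.

An algorithm maps samples to distributions over functions, which need not belong to $\mathcal H$. All distributions that we construct have finite support. An algorithm is *consistent* if, on every realizable sample, its output makes no error with probability one.

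A *supersample* $\tilde z$ consists of $n$ pairs of examples. For uniform $\sigma\in\{0,1\}^n$, the sample $S_\sigma$ takes entry $\sigma_t$ from pair $t$. Define

$$\mathrm{CMI}_n(\mathcal A)=\sup_{\tilde z\text{ realizable}}I(\sigma;\mathcal A(S_\sigma)),\qquad \mathrm{CIC}_n(\mathcal H)=\inf_{\mathcal A\text{ consistent}}\mathrm{CMI}_n(\mathcal A).$$

We call the second quantity the *conditional information complexity* of $\mathcal H$.

For an i.i.d. sample from a realizable distribution, and under the usual measurability conventions, [4] gives

$$\mathbb E[\text{true error}]\le 2\,\mathbb E[\text{empirical error}]+3\,\mathrm{CMI}_n(\mathcal A)/n .$$

The minimax expected error is $\Omega(d/n)$ for $n\ge d\ge2$ [19]. Hence $\mathrm{CIC}_n(\mathcal H)=\Omega(d)$ in this range.

Let $e_t(f)\in\{0,1\}$ indicate that $f$ errs on $z_t$. For a set $B$ of examples, put

$$I_B=\{t:z_t\in B\},\qquad e_B(f)=\sum_{t\in I_B}e_t(f).$$

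The *pattern* of $f$ on $B$ is the vector $(e_t(f))_{t\in I_B}$.

### B. The VC Dimension and the Littlestone Dimension

Throughout, $\mathcal H$ has VC dimension $d\ge1$. By the Sauer–Shelah lemma, the number $N_B$ of patterns on $B$ satisfies

$$\ln N_B\le d\,\psi(|I_B|),\qquad \psi(m)=1+\ln(1+m/d).\tag{1}$$

The function $\psi$ is increasing and concave.

Two patterns form an *edge* if they differ in exactly one coordinate. A set $V$ of patterns of VC dimension at most $d$ spans at most $d|V|$ edges [19]. Applying this to the level sets of a weight function $w\ge0$ and integrating gives

$$\sum_{\{u,v\}\text{ edge}}\min\{w(u),w(v)\}\le d\sum_{v}w(v).\tag{2}$$

The Littlestone dimension $\operatorname{Ldim}$ is the largest depth of a complete mistake tree shattered by the class [20], with $\operatorname{Ldim}(\emptyset)=-1$. It is at least the VC dimension. If the label of a point splits a class into two parts of dimension at least $q$, then the class has dimension at least $q+1$.

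### C. Stability Under Deletion

The squared Hellinger distance is

$$\mathsf H^2(P,Q)=1-\sum_w\sqrt{P(w)Q(w)}=\tfrac12\big\|\sqrt P-\sqrt Q\big\|^2,$$

where $\|\cdot\|$ is the Euclidean norm. It does not increase under post-processing. If $P,Q$ are the normalizations of weight vectors $w,w'$, then

$$\mathsf H^2(P,Q)\le\|\sqrt w-\sqrt{w'}\|^2\big/\|\sqrt w\|^2.\tag{3}$$

Indeed, let $\alpha\le\pi/2$ be the angle between $\sqrt w$ and $\sqrt{w'}$. The left side is $1-\cos\alpha\le\sin^2\alpha$, and the right side is at least $\sin^2\alpha$.

**Definition 1.** Let $S^{-t}$ be $S$ with its $t$-th example deleted. The *sensitivity* of $\mathcal A$ at $S$ is

$$\operatorname{sens}(\mathcal A,S)=\sum_{t=1}^n\mathsf H^2\big(\mathcal A(S),\mathcal A(S^{-t})\big),$$

where all parameters of $\mathcal A$ are kept fixed. The algorithm is *$K$-stable* if its sensitivity is at most $K$ at every realizable sample of size $n$.

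**Lemma 1.** *A $K$-stable algorithm has $\mathrm{CMI}_n\le4K$.*

**Lemma 2.** *Suppose that $\mathcal A$ runs in $r$ steps and returns a function of their outputs. Step $s$ applies to the sample a rule $\mathcal R_s$ that is determined by the earlier outputs. Then*

$$\operatorname{sens}(\mathcal A,S)\le12\sum_{s=1}^r\mathbb E\,\operatorname{sens}(\mathcal R_s,S),$$

*where the expectation is over a run on $S$.*

Both lemmas are proved in Section V-A.

## IV. Finite VC Dimension Implies Nearly Linear Conditional Information Complexity

Fix a well-ordering of $\mathcal H$. The basic step, $\mathrm{Select}(B,C,a,b)$, is specified by disjoint sets of examples $B,C$ and numbers $1\le a\le b$. It is meant for the case where the sample meets $B$ much less often than $C$.

For each pattern on $B\cup C$, call the first hypothesis with that pattern a *representative*. Group the representatives into *cells* according to their patterns on $B$. For a cell $c$, let

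$$\beta(c)=e^{-e_B(c)/a},\qquad Z(c)=\sum_{f\in c}e^{-e_C(f)/b},$$

where $e_B(c)$ is the common value of $e_B$ on $c$. With $\theta=a/b$, the rule outputs a representative $f\in c$ with probability proportional to

$$w(f)=\beta(c)\,Z(c)^{\theta-1}\,e^{-e_C(f)/b}.\tag{4}$$

A cell thus has total weight $w(c)=\beta(c)Z(c)^\theta$. The exponent $\theta$ prevents a cell from being favoured merely because it contains many patterns on $C$.

The learner makes $k^2$ selections. Its parameters are

$$m_0=n,\qquad a_j=\psi(2m_j),\qquad m_{j+1}=\min\{m_j,\;2kd\,a_j^2\}.\tag{5}$$

In particular, $a_0\ge a_1\ge\dots\ge1$.

**Algorithm $A_k$**

1. Set $U_0=\mathcal X\times\{1\}$.
2. For $i=0,\dots,k-1$:
   - Set $V_{i,0}=\mathcal X\times\{0\}$.
   - For $j=0,\dots,k-1$:
     - If $i\ge j$, draw $f_{ij}$ from $\mathrm{Select}(U_i,V_{i,j},a_i,a_j)$. Otherwise draw it from $\mathrm{Select}(V_{i,j},U_i,a_j,a_i)$.
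     - Set $V_{i,j+1}=\{(x,0)\in V_{i,j}:f_{ij}(x)=1\}$.
   - Set $U_{i+1}=\{(x,1)\in U_i: f_{ij}(x)=0\text{ for some }j\}$.
3. Output $F=\bigvee_{i<k}\bigwedge_{j<k}f_{ij}$.

The set $U_i$ contains the positive examples that no earlier conjunction accepts. The set $V_{i,j}$ contains the negative examples that the current conjunction has not yet rejected. Both sets are determined by the earlier selections alone.

**Theorem 1.** *For all $n,k\ge1$, Algorithm $A_k$ has the following properties.*

1. *It is $1296\,k^2d$-stable. Hence $\mathrm{CMI}_n(A_k)=O(k^2d)$.*
2. *On every realizable sample of size $n$, its expected number of errors is at most*
$$3200\,k^2d\,\big(\operatorname{Log}^{(k)}(n/d)\big)^2.$$

The proof is in Section V-B. For $k=\log^*(n/d)$, the remaining errors are few enough to be memorized. This gives our main result, proved in Section V-C.

**Theorem 2.** *There is an absolute constant $c$ such that, for every class $\mathcal H$ of VC dimension $d\ge1$ and every $n$,*

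$$\mathrm{CIC}_n(\mathcal H)\le c\,d\,\big(\log^*(n/d)\big)^2 .$$

## V. Proofs

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\sigma^t$ be $\sigma$ with bit $t$ flipped. The logarithmic Sobolev inequality on the cube [21] states that every $p\ge0$ satisfies

$$\mathbb E[p\ln p]-\mathbb E p\,\ln\mathbb Ep\le\frac12\sum_t\mathbb E\Big(\sqrt{p(\sigma)}-\sqrt{p(\sigma^t)}\Big)^2 .$$

Apply it to $p(\sigma)=\Pr[\mathcal A(S_\sigma)=f]$ and sum over the outputs $f$. This gives

$$I(\sigma;\mathcal A(S_\sigma))\le\sum_t\mathbb E\,\mathsf H^2\big(\mathcal A(S_\sigma),\mathcal A(S_{\sigma^t})\big).$$

The samples $S_\sigma$ and $S_{\sigma^t}$ coincide once example $t$ is deleted. By the triangle inequality for $\mathsf H$ and the symmetry between $\sigma$ and $\sigma^t$, term $t$ is at most $4\,\mathbb E\,\mathsf H^2(\mathcal A(S_\sigma),\mathcal A(S_\sigma^{-t}))$. These bounds sum to at most $4K$. ∎

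*Proof of Lemma 2.* Fix $t$. Let $P,Q$ be the laws of the outputs $(W_1,\dots,W_r)$ on $S$ and on $S^{-t}$. Let $P_s,Q_s$ be the laws of step $s$ given the earlier outputs. Put $\eta=\mathsf H^2(P,Q)$ and $\eta_s=\mathsf H^2(P_s,Q_s)$. Under $P$, define

$$R_0=1,\qquad R_s=R_{s-1}\sqrt{Q_s(W_s)/P_s(W_s)}.$$

Given the past, $R_s$ has mean $R_{s-1}(1-\eta_s)$ and second moment at most $R_{s-1}^2$. So $R_s$ and $R_s^2$ are both supermartingales. Also $\mathbb ER_r=1-\eta$.

Let $\tau$ be the first $s$ with $R_s>6$, or $r$ if there is none. Then

$$1-\mathbb ER_\tau=\sum_s\mathbb E\big[\mathbf 1_{s\le\tau}R_{s-1}\eta_s\big]\le6\sum_s\mathbb E\eta_s .$$

Since $x\le\frac6{25}(x-1)^2$ for $x\ge6$, we also have

$$\mathbb ER_\tau-\mathbb ER_r\le\mathbb E[R_\tau\mathbf 1_{R_\tau>6}]\le\tfrac6{25}\mathbb E(R_\tau-1)^2\le\tfrac6{25}(2-2\mathbb ER_\tau)\le\tfrac{12}{25}\eta .$$

Adding the two bounds yields $\eta\le12\sum_s\mathbb E\eta_s$. The expectation is under $P$, which does not depend on $t$. Summing over $t$ and applying post-processing proves the lemma. ∎

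### B. Proof of Theorem 1

We first analyze a single selection.

**Lemma 3.** *Let $S$ be realizable, let $f$ be drawn from $\mathrm{Select}(B,C,a,b)$, and put*

$$T=\frac{\mathbb E\,e_B(f)}{a^2}+\frac{\mathbb E\,e_C(f)}{b^2}.$$

*Then*

$$T\le\frac{\ln N_B}{a}+\frac{\ln N_{B\cup C}}{b},\qquad \operatorname{sens}(\mathrm{Select},S)\le100d+4T .$$

*Proof.* Let $W=\sum_cw(c)$ be the total weight.

*Upper bound on $T$.* Some representative makes no error on $B\cup C$. Its cell has weight at least $1$, so $W\ge1$. The entropy of the chosen cell is at most $\ln N_B$, which gives

$$\mathbb E\big[e_B(f)/a-\theta\ln Z(c)\big]\le\ln N_B .$$

The entropy of $f$ given its cell is at most $\ln N_{B\cup C}$, which gives

$$\mathbb E\big[e_C(f)/b+\ln Z(c)\big]\le\ln N_{B\cup C}.$$

Add $\theta$ times the second inequality to the first, and divide by $a$.

*An inequality for vectors.* For $0\le\theta\le1$ and $u\ne0$, let $\phi(u)=\|u\|^{\theta-1}u$. For nonzero $u,v$ we claim that

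$$\|\phi(u)-\phi(v)\|\le2\|u\|^{\theta-1}\|u-v\|.\tag{6}$$

To see this, write

$$\phi(u)-\phi(v)=\|u\|^{\theta-1}(u-v)+(\|u\|^{\theta-1}-\|v\|^{\theta-1})v .$$

With $x=\|v\|/\|u\|$, the second term has norm $\|u\|^\theta|x-x^\theta|$. Since $x^\theta$ lies between $1$ and $x$, this is at most $\|u\|^\theta|x-1|\le\|u\|^{\theta-1}\|u-v\|$. This proves (6).

For a cell $c$, let $u_c=(e^{-e_C(f)/(2b)})_{f\in c}$. By (4), the restriction of $\sqrt w$ to $c$ is $\sqrt{\beta(c)}\,\phi(u_c)$, and $w(c)=\beta(c)\|u_c\|^{2\theta}$.

Now delete example $t$, and let $w'$ be the new weights. Nothing changes if $t\notin I_B\cup I_C$. Otherwise no new representative appears. A representative is *lost* exactly when an earlier representative has a pattern that differs from its own only at $t$. Below we use $e^{x/2}-1\le x$ for $0\le x\le1$.

*Deleting an example in $C$.* The patterns on $B$ and the numbers $\beta(c)$ are unchanged. The entry of $u_c$ at $f$ becomes zero if $f$ is lost, and is otherwise multiplied by $e^{e_t(f)/(2b)}$. By (3) and (6), the squared Hellinger distance is at most

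$$4\Pr[f\text{ is lost}]+4\,\mathbb E\,e_t(f)/b^2 .$$

Each loss corresponds to an edge in direction $t$ between two patterns on $B\cup C$. The two representatives lie in the same cell, so their weights differ by a factor of at most $e$. By (2), the total over $t\in I_C$ is at most

$$4e\,d+4\,\mathbb E\,e_C(f)/b^2.\tag{7}$$

*Deleting an example in $B$.* The number $\beta(c)$ becomes $\beta'=\beta(c)e^{e_t(c)/a}$, and cells whose patterns differ only at $t$ merge. A cell that does not merge loses no member. It contributes at most $e_t(c)w(c)/a^2$ to $\|\sqrt w-\sqrt{w'}\|^2$.

Suppose that $c$ and $c'$ merge. Regard $u=u_c$ and $u'=u_{c'}$ as vectors on $c\cup c'$, and name the cells so that $\|u\|\ge\|u'\|$. The vector $v$ of the merged cell is $u+u'$ with the lost entries set to zero.

Each lost member of $c$ has its own partner in $c'$ with the same value of $e_C$. So the lost part of $u$ has norm at most $\|u'\|$, and $\|v-u\|^2\le2\|u'\|^2$. Since $\theta\le1$, inequality (6) gives

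$$\|\phi(v)-\phi(u)\|\le2\sqrt2\,\|u\|^{\theta-1}\|u'\|\le2\sqrt2\,\|u'\|^\theta .$$

Consequently,

$$\Big\|\sqrt{\beta'}\phi(v)-\sqrt{\beta(c)}\phi(u)-\sqrt{\beta(c')}\phi(u')\Big\|\le\frac{e_t(c)}a\sqrt{w(c)}+4\sqrt{\beta'}\,\|u'\|^\theta .$$

We also have $\beta'\|u'\|^{2\theta}\le e\min\{w(c),w(c')\}$. The pair therefore contributes at most

$$2e_t(c)\,w(c)/a^2+32e\min\{w(c),w(c')\}.$$

Apply (2) to the patterns on $B$, and use (3). The total over $t\in I_B$ is at most

$$32e\,d+2\,\mathbb E\,e_B(f)/a^2.\tag{8}$$

Since $36e<100$, adding (7) and (8) proves the lemma. ∎

We now prove Theorem 1. Fix a realizable sample of size $n$.

*Sizes of the sets.* We show, by induction along the run, that

$$\mathbb E|I_{U_i}|\le m_i,\qquad\mathbb E|I_{V_{i,j}}|\le m_j.\tag{9}$$

The bounds for $U_0$ and $V_{i,0}$ hold because $m_0=n$. Suppose that (9) holds at step $(i,j)$, and let $B,C,a,b$ be the arguments of that step. By (1), Jensen's inequality and (5),

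$$\mathbb E\ln N_B\le da,\qquad\mathbb E\ln N_{B\cup C}\le d\,\psi(m_i+m_j)\le db .$$

Lemma 3 gives $\mathbb ET\le2d$. Whichever of the two sets plays the role of $B$, it follows that

$$\mathbb E\,e_{U_i}(f_{ij})\le2d\,a_i^2,\qquad\mathbb E\,e_{V_{i,j}}(f_{ij})\le2d\,a_j^2.\tag{10}$$

Hence $\mathbb E|I_{V_{i,j+1}}|\le2da_j^2$, and at the end of the inner loop $\mathbb E|I_{U_{i+1}}|\le2kda_i^2$. Since $V_{i,j+1}\subseteq V_{i,j}$ and $U_{i+1}\subseteq U_i$, this completes the induction.

*Stability.* By Lemma 3, every step has expected sensitivity at most $108d$. Lemma 2 shows that $A_k$ is $12\cdot108\,k^2d$-stable, and Lemma 1 bounds its CMI.

*Errors.* The function $F$ errs on a positive example exactly when that example lies in $U_k$. It errs on a negative example exactly when that example lies in some $V_{i,k}$. By (10), the expected number of errors is at most

$$4kd\,a_{k-1}^2.\tag{11}$$

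It remains to bound $a_{k-1}$. By (5),

$$a_{j+1}\le1+\ln(1+4ka_j^2)\le3+\ln k+2\ln a_j .$$

Let $\kappa=20(1+\ln k)$. Since $3+\ln k+2\ln\kappa\le9(1+\ln k)$, every $y\ge1$ satisfies

$$a_j\le\kappa y\quad\Longrightarrow\quad a_{j+1}\le\kappa\operatorname{Log}y.\tag{12}$$

Starting from $a_0\le\kappa\operatorname{Log}(n/d)$, we obtain $a_{k-1}\le\kappa\operatorname{Log}^{(k)}(n/d)$. Substituting this in (11) and using $\kappa^2\le800k$ proves the theorem. ∎

### C. Proof of Theorem 2

Run $A_k$ with $k=\log^*(n/d)$. Add a last step that outputs the set of sample examples on which $F$ errs, and return $F$ corrected on this set. This learner is consistent.

Given the earlier outputs, the last step is deterministic. Deleting example $t$ can change it only if $F$ errs on $z_t$. Its sensitivity is therefore at most the number of errors of $F$, whose expectation is at most $3200k^2d$ by Theorem 1. By Lemmas 1 and 2, the learner has CMI at most $48(108+3200)k^2d$. ∎

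## VI. An Improved Bound for Littlestone Classes

For the classes studied in [1], the sample size can be removed from the bound.

**Theorem 3.** *There is an absolute constant $c$ such that every class of VC dimension $d\ge1$ and Littlestone dimension $L<\infty$ has a consistent learner $\mathcal A$ with*

$$\sup_n\mathrm{CMI}_n(\mathcal A)\le c\,d\,(\log^*L)^2 .$$

The sample size enters Algorithm $A_k$ only through the steps that involve $U_0$ or $V_{i,0}$. We replace these steps by a selection from a larger class, in which only boundedly many functions per cell are nearly optimal.

For $0\le q\le L+1$, let $\mathcal G_q$ consist of the functions $f:\mathcal X\to\{0,1\}$ such that

$$\operatorname{Ldim}\{h\in\mathcal H:h=f\text{ on }Y\}\ge q\quad\text{for all }Y\subseteq\mathcal X\text{ with }|Y|\le2L+1-q .$$

Then $\mathcal H\subseteq\mathcal G_0$ and $\mathcal G_{L+1}=\emptyset$. Let $\mathcal G=\bigcup_q\mathcal G_q$. The *rank* $q(f)$ of $f\in\mathcal G$ is the largest $q$ with $f\in\mathcal G_q$.

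On any $L+1$ points, each member of $\mathcal G$ agrees with some member of $\mathcal H$. So $\mathcal G$ has VC dimension $d$ and Littlestone dimension $L$.

**Lemma 4.** *Every finite $\mathcal F\subseteq\mathcal G_q$ with $|\mathcal F|\ge4(4L)^L$ has a nonempty subfamily whose pointwise majority belongs to $\mathcal G_{q+1}$.*

*Proof.* Suppose that at some point each label is given by at least a $1/(4L)$ fraction of the family. Pass to one of the two parts whose Littlestone dimension is smaller than that of the family. This can happen at most $L$ times. We end with at least four functions such that, at every point, fewer than a $1/(4L)$ fraction disagree with their majority $g$.

Let $|Y|\le2L-q$. More than half of these functions agree with $g$ on all of $Y$. Choose two of them, and a point $x$ at which they differ. Both belong to $\mathcal G_q$. So the label of $x$ splits $\{h\in\mathcal H:h=g\text{ on }Y\}$ into two parts of dimension at least $q$. Thus $g\in\mathcal G_{q+1}$. ∎

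In the next lemma, $N_B$ counts the patterns of $\mathcal G$. It still satisfies (1).

**Lemma 5.** *There is a number $\Lambda=2^{O(L^2)}$ with the following property. For all disjoint $B,C$ and all $a\ge1$, there is a rule $\mathcal R$ that outputs $f\in\mathcal G$ and, on every realizable sample $S$, satisfies*

$$\mathbb E\,e_B(f)\le a\ln N_B,\qquad\mathbb E\,e_C(f)\le\Lambda a(1+\ln N_B),$$

$$\operatorname{sens}(\mathcal R,S)\le23d+(1+2\ln N_B)/a .$$

*Proof.* Put

$$M=4(L+1)(4L)^L,\qquad R=4^{L+1},\qquad b=5M^2R^3a,\qquad\Lambda=3M^2R^4 .$$

Give each $f\in\mathcal G$ the score

$$r(f)=4^{L+1-q(f)}\big(1+e_C(f)/b\big)\ge4 .$$

Partition all of $\mathcal G$ into cells according to the pattern on $B$. Scores take finitely many values, so we may define

$$\rho(c)=\min_{f\in c}r(f),\qquad\pi(c)=\max\{\rho(c)-R,0\},\qquad\mathcal N(c)=\{f\in c:r(f)\le\rho(c)+2\}.$$

We claim that $|\mathcal N(c)|<M$. Otherwise $\mathcal N(c)$ contains $4(4L)^L$ functions of one rank. Lemma 4 then gives a majority $g$ of higher rank, which lies in the same cell. Every error of $g$ is shared by at least half of its voters, so $e_C(g)$ is at most twice their largest error count. Hence $r(g)\le(\rho(c)+2)/2<\rho(c)$, a contradiction.

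Every $f\in\mathcal N(c)$ also satisfies

$$e_C(f)\le b(\rho(c)+2)/4\le bR\,(1+\pi(c))/2.\tag{13}$$

*The rule.* Choose a cell with probability proportional to

$$w(c)=e^{-e_B(c)/a-\pi(c)}.$$

Then choose $f\in c$ with probability proportional to $\chi_c(f)^2$, where

$$\chi_c(f)=\max\{1+\rho(c)-r(f),0\}.$$

The vector $\chi_c$ is supported in $\mathcal N(c)$ and has norm at least $1$. On the cell $c$, the vector of square roots of the weights is $\sqrt{w(c)}\,\chi_c/\|\chi_c\|$.

*Errors.* The cell of a consistent member of $\mathcal H$ has weight $1$. The entropy argument of Lemma 3 therefore gives

$$\mathbb E[e_B(f)/a+\pi(c)]\le\ln N_B.\tag{14}$$

Together with (13), this proves both error bounds.

*Deleting an example in $C$.* Every score decreases by at most $R/b\le1$. Functions outside $\mathcal N(c)$ therefore keep weight zero and do not attain the new minimum.

Let $\delta_t=R/b$ if some member of $\mathcal N(c)$ errs on $z_t$, and let $\delta_t=0$ otherwise. Then $\rho(c)$, $\pi(c)$ and each entry of $\chi_c$ change by at most $\delta_t$. Thus $\sqrt{w(c)}$ changes by at most $\delta_t\sqrt{w(c)}$. By (6) with $\theta=0$, the unit vector $\chi_c/\|\chi_c\|$ moves by at most $2\sqrt M\delta_t$.

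So the cell contributes at most $9M\delta_t^2\,w(c)$ to the numerator of (3). By (13),

$$9M\sum_{t\in I_C}\delta_t^2\le9M\cdot\frac{R^2}{b^2}\cdot M\cdot\frac{bR(1+\pi(c))}2\le\frac{1+\pi(c)}a .$$

By (14), these deletions contribute at most $(1+\ln N_B)/a$ to the sensitivity.

*Deleting an example in $B$.* Scores do not change. A cell that does not merge contributes at most $e_t(c)w(c)/a^2$ to the numerator of (3).

Suppose that $c$ and $c'$ merge, with $\rho(c)\le\rho(c')$. The merged cell has weight $\bar w=w(c)e^{e_t(c)/a}\ge\max\{w(c),w(c')\}$. There are two cases.

- If $\rho(c')\ge\rho(c)+1$, the merged cell has the vector $\chi_c$. The pair contributes at most $e_t(c)w(c)/a^2+w(c')$. Moreover, $w(c')\le e\min\{w(c),w(c')\}$.
- Otherwise $\bar w\le e^2\min\{w(c),w(c')\}$. Since $(\sqrt x-\sqrt y)^2\le x+y$, the pair contributes at most $\bar w+w(c)+w(c')\le3e^2\min\{w(c),w(c')\}$.

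By (2) and (14), these deletions contribute at most $3e^2d+(\ln N_B)/a$ to the sensitivity. Since $3e^2<23$, the lemma follows. ∎

*Proof of Theorem 3.* Let $k\ge2$. Fix an absolute constant $c_0$ such that $\psi(2m)^2\le c_0\sqrt m$ for all $m\ge1$. Start the schedule (5) at

$$m_1=(2c_0k\Lambda d)^2$$

instead of at $m_0=n$. This choice ensures that

$$k\Lambda a_1(1+da_1)\le2k\Lambda d\,a_1^2\le m_1.\tag{15}$$

Run Algorithm $A_k$, but use the rule of Lemma 5 whenever $i=0$ or $j=0$, with the following arguments.

| Step | $B$ | $C$ | $a$ |
|---|---|---|---|
| $i=j=0$ | $\emptyset$ | $U_0\cup V_{0,0}$ | $a_1$ |
| $i=0,\ j\ge1$ | $V_{0,j}$ | $U_0$ | $a_j$ |
| $i\ge1,\ j=0$ | $U_i$ | $V_{i,0}$ | $a_i$ |

We repeat the induction for (9), now for the sets $U_i$ with $i\ge1$ and $V_{i,j}$ with $j\ge1$. In each modified step, the induction hypothesis gives $\mathbb E\ln N_B\le da$. Lemma 5 then has three consequences.

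- The expected number of errors on $B$ is at most $da^2$, as (10) requires.
- The expected number of errors on $C$ is at most $m_1/k$, by (15). This gives (9) for $U_1$ and for each $V_{i,1}$.
- The expected sensitivity is at most $26d$.

The other steps are analyzed as before. So every step has expected sensitivity at most $108d$, and (11) still holds.

Since $d\le L$ and $\Lambda=2^{O(L^2)}$, we have $a_1\le\kappa\,c_1L^2$ for an absolute constant $c_1\ge1$. Choose

$$k=2+\log^*(c_1L^2)=O(\log^*L).$$

Then (12) gives $a_{k-1}\le\kappa$, so the expected number of errors is at most $3200k^2d$. Correct these errors as in Section V-C. The resulting learner is consistent, does not depend on $n$, and has CMI $O(k^2d)$ at every sample size. ∎
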